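\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,mathrsfs}
\usepackage{enumitem,xspace,url}

\newcommand{\BST}{\ensuremath{\mathbb{BST}}\xspace}
\newcommand{\BSTp}{\ensuremath{\mathbb{BST}^{+}}\xspace}
\newcommand{\Vars}[1]{\mathit{Vars}(#1)}
\newcommand{\Disj}[1]{\textnormal{\textsc{Disj}}(#1)}
\newcommand{\rk}[1]{\mathsf{rk}(#1)}
\newcommand{\pow}[1]{\mathscr{P}(#1)}
\newcommand{\Tr}{\Gamma^{\psi}_{\varphi}}
\newcommand{\OO}{\mathcal{O}}

\title{A short proof of the quadratic reduction of singleton and membership constraints to Boolean formulae}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
Cantone, De~Domenico, Maugeri, and Omodeo showed that conjunctions of literals $x=y\setminus z$, $x\neq y\setminus z$, and $x=\{y\}$, interpreted over the well-founded sets, can be translated in quadratic time into equisatisfiable quantifier-free formulae that involve only set difference and equality. We give a short, self-contained proof of their theorem.

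One recursive definition, in the style of Mostowski's collapse, turns any model of the translation into a model of the input, and one induction verifies it. In the other direction, the auxiliary variables are interpreted as ranks. The proof uses three families of constraints in place of five, and it also establishes the correctness of the original translation. Membership atoms may occur among the conjuncts, and the Boolean part of the input may be any propositional combination of atoms $x=y\setminus z$.
\end{abstract}

\section*{Introduction}

This paper simplifies the proof of the main theorem of Cantone, De~Domenico, Maugeri, and Omodeo~\cite{CDMO-IV}: conjunctions of atoms $x=\{y\}$ are $\OO(n^2)$-expressible from Boolean Set Theory, \BST, into its propositional closure, \BSTp. That theorem extends a reduction for membership atoms by the same authors~\cite{CDMO20}.

The substantial step is to recover true singletons from a model of a purely Boolean formula. In \cite{CDMO-IV} the model is first flattened, with the help of a lower bound on the number of sets of a given rank. The singleton atoms are then ordered and repaired one at a time. Three lemmas and a corollary describe the effect of one repair, and an induction with four simultaneous claims controls the sequence of repairs.

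We take the Boolean model $M$ as it comes and rename its elements. If $x=\{y\}$ is required, every element of $Mx$ is renamed to the set of the new names of the elements of $My$. Every other element gets a name too large to be such a set. The singleton atoms then hold by construction. The renaming need not be injective, but it only merges elements that no variable tells apart, and this one property preserves all Boolean formulae. Recursions of this kind, and the use of large sets as names, are classical; Sec.~\ref{sec:related} gives the credits.

\begin{center}------------\end{center}

Sec.~\ref{sec:BST} fixes the languages and two notions of expressibility. Sec.~\ref{sec:inexpr} proves the renaming lemma, from which the negative result of \cite{CDMO-IV} follows in a few lines. Sec.~\ref{sec:main} presents the translation and proves the main theorem; the core of the argument is Lemma~\ref{lem:sound}. Beyond elementary facts about sets and ranks, the proofs use only well-founded recursion and induction, and Cantor's theorem.

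\section{The theories \BST and \BSTp}\label{sec:BST}

A formula of \BST is a conjunction of literals $x=y\setminus z$ and $x\neq y\setminus z$, where $x,y,z$ are set variables. A formula of \BSTp is any propositional combination of such literals. We write $\Vars{\varphi}$ for the set of variables of $\varphi$, and $|\varphi|$ for its length. As in \cite{CDMO-IV}, a variable counts as one symbol and is handled in constant time.

A \emph{set assignment} $M$ over a finite set $V$ of variables maps each $v\in V$ to a set $Mv$. Its \emph{realm} is $\bigcup_{v\in V}Mv$. It is a \emph{model} of $\varphi$, written $M\models\varphi$, if it makes $\varphi$ true when all symbols have their usual meaning. A formula is \emph{satisfiable} if it has a model.

\subsection{The universe of sets}

All sets belong to the von Neumann universe, so membership is well-founded. Each set $s$ has an ordinal \emph{rank} $\rk{s}$, and $s\in t$ implies $\rk{s}<\rk{t}$. Since an ordinal is the set of all smaller ordinals, we have
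\begin{equation}\label{eq:rank}
s\in t\quad\Longrightarrow\quad\rk{s}\subsetneq\rk{t}.
\end{equation}
We write $\pow{U}$ for the powerset of $U$, and $h[S]$ for the image $\{h(a)\mid a\in S\}$.

\subsection{Two notions of expressibility}

The following definitions are those of \cite{CDMO-I} and \cite{CDMO-IV}, respectively.

\begin{definition}
A formula $\psi(\vec x)$ is \emph{existentially expressible} in a theory $\mathcal T$ if it is equivalent to $(\exists\vec z)\,\Psi(\vec x,\vec z)$ for some formula $\Psi$ of $\mathcal T$.
\end{definition}

\begin{definition}\label{def:expr}
Let $f\colon\mathbb N\to\mathbb N$. A collection $\mathcal C$ of formulae is \emph{$\OO(f)$-expressible from $\mathcal T_1$ into $\mathcal T_2$} if to each $\varphi(\vec y)$ in $\mathcal T_1$ and each $\psi(\vec x)$ in $\mathcal C$ one can assign a formula $\Xi(\vec x,\vec y,\vec z)$ of $\mathcal T_2$, with $\vec z$ disjoint from $\vec x$ and $\vec y$, so that:
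\begin{enumerate}[label=\textnormal{(\alph*)}]
\item\label{c:time} $\Xi$ is computable in time $\OO(f(|\varphi\wedge\psi|))$;
\item\label{c:sound} satisfiability of $\varphi\wedge\Xi$ implies satisfiability of $\varphi\wedge\psi$;
\item\label{c:ext} $\models(\varphi\wedge\psi)\longrightarrow(\exists\vec z)\,\Xi$.
\end{enumerate}
\end{definition}

\section{Existential inexpressibility of singletons and membership}\label{sec:inexpr}

A Boolean formula depends only on which regions of the Venn diagram are empty. We use this familiar fact in the following form.

\begin{definition}
Let $M$ be a set assignment over $V$, with realm $U$. A map $h$ with domain $U$ is \emph{faithful} if, for all $a,b\in U$ and $v\in V$,
\[
h(a)=h(b)\ \text{ and }\ b\in Mv\quad\Longrightarrow\quad a\in Mv.
\]
\end{definition}

\begin{lemma}\label{lem:rename}
If $h$ is faithful, then $M$ and the assignment $Nv\coloneqq h[Mv]$ satisfy the same \BSTp-formulae with variables in $V$.
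\end{lemma}
\begin{proof}
By faithfulness, $a\in Mv\iff h(a)\in Nv$ for all $a\in U$ and $v\in V$. Hence $a$ lies in exactly one of $Mx$ and $My\setminus Mz$ if and only if $h(a)$ lies in exactly one of $Nx$ and $Ny\setminus Nz$. As the realm of $N$ is $h[U]$, the two assignments agree on each atom $x=y\setminus z$, and so on each propositional combination of atoms. \qed
\end{proof}

\begin{theorem}[\cite{CDMO-IV}]
For distinct variables $x,y$, neither $x=\{y\}$ nor $y\in x$ is existentially expressible in \BSTp.
\end{theorem}
\begin{proof}
Suppose that one of these atoms is equivalent to $(\exists\vec z)\,\Psi$, with $\Psi$ in \BSTp. Then $\Psi$ has a model $M$ with $My=\emptyset$ and $Mx=\{\emptyset\}$. The map $a\mapsto\{a\}$ is injective, hence faithful. By Lemma~\ref{lem:rename}, $\Psi$ has a model $N$ with $Ny=\emptyset$ and $Nx=\{\{\emptyset\}\}$. Both atoms are false in $N$, a contradiction. \qed
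\end{proof}

\section{$\OO(n^2)$-expressibility of singleton and membership atoms}\label{sec:main}

Let $\varphi$ be a \BSTp-formula, let $\psi$ be a conjunction of atoms $x=\{y\}$, and put $V\coloneqq\Vars{\varphi\wedge\psi}$. Take distinct new variables $e$ and $\tilde v$, for $v\in V$. The translation $\Tr$ is the conjunction of $e=e\setminus e$ and of the formulae
\begin{align}
\neg\Disj{x,x'}&\ \longleftrightarrow\ y=y', \tag{A}\label{A}\\
\neg\Disj{x,v}&\ \longrightarrow\ x\subseteq v, \tag{B}\label{B}\\
\neg\Disj{x,v}&\ \longrightarrow\ \tilde y\subsetneq\tilde v, \tag{C}\label{C}
\end{align}
for all $v\in V$ and all atoms $x=\{y\}$ and $x'=\{y'\}$ of $\psi$, not necessarily distinct. Here
\[
\Disj{u,v},\quad u=v,\quad u\subseteq v
\qquad\text{abbreviate}\qquad
u=u\setminus v,\quad u=v\setminus e,\quad e=u\setminus v,
\]
and $u\subsetneq v$ abbreviates $u\subseteq v\wedge\neg(v\subseteq u)$. Thus $\Tr$ is a \BSTp-formula. The conjunct $e=e\setminus e$ makes $e$ empty, so the abbreviations do express disjointness, equality, and inclusion.

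\begin{lemma}\label{lem:time}
$\Tr$ can be computed in time $\OO(|\varphi\wedge\psi|^2)$.
\end{lemma}

The count is done in Sec.~\ref{sec:time}. Conditions \ref{c:sound} and \ref{c:ext} of Def.~\ref{def:expr} are proved in Secs.~\ref{sec:sound} and~\ref{sec:ext}.

\subsection*{A translation example}

When $x=\{y\}$ is in $\psi$, the literal $\neg\Disj{x,v}$ plays the role of $y\in v$. Note that \eqref{A}, with the same atom taken twice, says that $x$ is nonempty.

\begin{example}
Let $\psi$ be $x=\{y\}\wedge y=\{x\}$, which has no well-founded model. By \eqref{A}, both $x$ and $y$ are nonempty. Then \eqref{C} gives $\tilde y\subsetneq\tilde x$ and $\tilde x\subsetneq\tilde y$, so $\Tr$ has no model either.
\end{example}

\subsection{Every model of $\varphi\wedge\Tr$ collapses to a model of $\varphi\wedge\psi$}\label{sec:sound}

\begin{lemma}\label{lem:sound}
If $\varphi\wedge\Tr$ has a model, then $\varphi\wedge\psi$ has a model.
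\end{lemma}
\begin{proof}
Let $M\models\varphi\wedge\Tr$ and $U\coloneqq\bigcup_{v\in V}Mv$. For $a\in U$, define recursively
\begin{equation}\label{eq:h}
h(a)\coloneqq
\begin{cases}
h[My] & \text{if $a\in Mx$ for some atom $x=\{y\}$ of $\psi$,}\\
\{a\}\times\pow{U} & \text{otherwise.}
\end{cases}
\end{equation}

\emph{The map $h$ is well defined.}
By \eqref{A}, the set $My$ in the first clause depends only on $a$. An infinite chain $a_0,a_1,\dots$ of recursive calls would give atoms $x_i=\{y_i\}$ of $\psi$ with $a_i\in Mx_i$ and $a_{i+1}\in My_i$. Each $Mx_{i+1}$ would then meet $My_i$, so that $M\tilde y_0\supsetneq M\tilde y_1\supsetneq\cdots$ by \eqref{C}. This is impossible because $V$ is finite.

\smallskip
\emph{The map $h$ is faithful for $M$ restricted to $V$.}
We show by $\in$-induction on $s$ that, for all $a,b\in U$ and $v\in V$, if $h(a)=h(b)=s$ and $b\in Mv$ then $a\in Mv$. The first clause of \eqref{eq:h} yields sets of cardinality at most $|U|$, and the second yields sets of cardinality $2^{|U|}>|U|$. So the same clause applies to $a$ and $b$. If it is the second, then $a=b$ and we are done. Otherwise $\psi$ has atoms $x=\{y\}$ and $x'=\{y'\}$ with
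\[
a\in Mx,\qquad b\in Mx',\qquad h[My]=h[My']=s.
\]
For each $c\in My$ there is a $d\in My'$ with $h(c)=h(d)\in s$, so $c\in My'$ by the induction hypothesis. By symmetry, $My=My'$. Hence $Mx$ meets $Mx'$, by \eqref{A}. Also $Mx'$ meets $Mv$, as both contain $b$. Two uses of \eqref{B} give $a\in Mx\subseteq Mx'\subseteq Mv$.

\smallskip
\emph{The assignment $Nv\coloneqq h[Mv]$, for $v\in V$, satisfies $\varphi\wedge\psi$.}
It satisfies $\varphi$ by Lemma~\ref{lem:rename}. For each atom $x=\{y\}$ of $\psi$, the set $Mx$ is nonempty by \eqref{A}, and $h$ sends all its elements to $h[My]=Ny$. Therefore $Nx=\{Ny\}$. \qed
\end{proof}

\begin{example}
Let $\psi$ be $x=\{y\}$, and let $\varphi$ be $y=y\setminus y\,\wedge\,y=x\setminus w\,\wedge\,y\neq w\setminus x$, which says that $y$ is empty and $x\subsetneq w$. A model of $\varphi\wedge\Tr$ is given by
\[
Mx=\{1,2\},\quad Mw=\{0,1,2\},\quad My=M\tilde y=Me=\emptyset,\quad M\tilde x=M\tilde w=\{0\}.
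\]
Here $h(1)=h(2)=\emptyset$, so $Ny=\emptyset$, $Nx=\{\emptyset\}$, and $Nw=\{\emptyset,h(0)\}$. Had we left $0=\emptyset$ unchanged, $Nx$ and $Nw$ would coincide. The second clause of \eqref{eq:h} prevents this.
\end{example}

\subsection{Every model of $\varphi\wedge\psi$ extends to a model of $\Tr$}\label{sec:ext}

\begin{lemma}\label{lem:ext}
A model $M$ of $\psi$ over $V$ becomes a model of $\Tr$ on putting $Me\coloneqq\emptyset$ and $M\tilde v\coloneqq\rk{Mv}$ for $v\in V$.
\end{lemma}
\begin{proof}
For $x=\{y\}$ in $\psi$, the set $Mx=\{My\}$ meets $Mv$ exactly when $My\in Mv$. This gives \eqref{A} and \eqref{B} directly, and \eqref{C} by \eqref{eq:rank}. \qed
\end{proof}

We can now state the main theorem. The case of singleton atoms with source theory \BST is the one proved in \cite{CDMO-IV}.

\begin{theorem}\label{thm:main}
Conjunctions of atoms of the forms $x=\{y\}$ and $y\in v$ are $\OO(n^2)$-expressible from \BSTp, and in particular from \BST, into \BSTp.
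\end{theorem}
\begin{proof}
For conjunctions of singleton atoms, Lemmas~\ref{lem:time}, \ref{lem:sound}, and \ref{lem:ext} give conditions \ref{c:time}, \ref{c:sound}, and \ref{c:ext}.

In general, obtain $\psi'$ from $\psi$ by replacing each atom $y\in v$ with $w=\{y\}$, for a new variable $w$. Let $\chi$ be the conjunction of the corresponding literals $w\neq w\setminus v$. Then $\chi\wedge\psi'$ has length $\OO(|\psi|)$, and $\psi$ is equivalent to $(\exists\vec w)(\chi\wedge\psi')$. The three lemmas, applied to $\varphi\wedge\chi$ and $\psi'$, show that $\chi\wedge\Gamma^{\psi'}_{\varphi\wedge\chi}$ meets the three conditions for $\varphi$ and $\psi$. \qed
\end{proof}

The same lemmas cover the translation $\Xi^\psi_\varphi$ of \cite{CDMO-IV}. With our abbreviations, it is obtained from $\Tr$ by replacing \eqref{A} with the three families
\begin{equation}\label{eq:orig}
x\nsubseteq y,\qquad y=y'\longleftrightarrow x=x',\qquad u=v\longrightarrow\tilde u=\tilde v,
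\end{equation}
where $x=\{y\}$ and $x'=\{y'\}$ range over $\psi$, and $u,v$ over $V$.

\begin{corollary}
For $\varphi$ in \BSTp and $\psi$ a conjunction of singleton atoms, $\Xi^\psi_\varphi$ also meets conditions \ref{c:time}--\ref{c:ext}.
\end{corollary}
\begin{proof}
For \ref{c:time}, see Sec.~\ref{sec:time}. For \ref{c:sound}, by Lemma~\ref{lem:sound} it suffices to derive \eqref{A} from $\Xi^\psi_\varphi$. If $x$ meets $x'$, then two uses of \eqref{B} give $x=x'$, whence $y=y'$. Conversely, if $y=y'$ then $x=x'$, and this set is nonempty because $x\nsubseteq y$. For \ref{c:ext}, the assignment of Lemma~\ref{lem:ext} satisfies \eqref{eq:orig}: no set belongs to itself, $s\mapsto\{s\}$ is injective, and equal sets have equal ranks. \qed
\end{proof}

The derivation of \eqref{A} does not use the last family in \eqref{eq:orig}, which can therefore be deleted from $\Xi^\psi_\varphi$.

\subsection{Cost of the translation}\label{sec:time}

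To prove Lemma~\ref{lem:time}, let $n\coloneqq|\varphi\wedge\psi|$, let $m\leqslant n$ be the number of atoms of $\psi$, and let $k\coloneqq|V|\leqslant n$. The set $V$ can be listed with $\OO(n^2)$ comparisons. Doubly nested loops then write out the $m^2$ instances of \eqref{A} and the $2mk$ instances of \eqref{B} and \eqref{C}. Each instance has bounded length, so the total time is $\OO(n^2)$. The same bound holds for $\Xi^\psi_\varphi$, since \eqref{eq:orig} has $m+m^2+k^2$ instances. \qed

\section{Related work}\label{sec:related}

The reduction is due to Cantone, De~Domenico, Maugeri, and Omodeo \cite{CDMO20,CDMO-IV}, and so is the idea of excluding membership cycles through strict inclusions between auxiliary variables. Families \eqref{B} and \eqref{C} are taken unchanged from \cite{CDMO-IV}, and \eqref{A} condenses two other families from that paper. Their proof that flat models exist rests on the same fact about Venn diagrams as Lemma~\ref{lem:rename}. They interpret $\tilde v$ through the transitive closure of membership among the values of the variables, where we use the rank. A journal version has since appeared~\cite{CDMO26}. Our description of their proof refers to the preprint, and we have not compared it with the journal text.

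The source language is a form of multi-level syllogistic with singleton, which was shown decidable by Ferro, Omodeo, and Schwartz~\cite{FOS80} and \textsf{NP}-complete by Cantone, Omodeo, and Policriti~\cite{COP90}. Neither result is used here.

The first clause of \eqref{eq:h} is the recursion of Mostowski's collapse~\cite{Mos49}. The closest antecedent of Lemma~\ref{lem:sound} that we know is the \emph{realization} of a tableau branch by Cantone and Zarba~\cite{CZ00}, formalized by Stevens~\cite[Sec.~5]{Ste23}. There, sets are assigned recursively along an acyclic graph of terms, and certain source nodes are kept apart by means of sets of large cardinality. The second clause of \eqref{eq:h} borrows this device. A realization is built from an open saturated branch with explicit witnesses for the inequalities, and is verified separately for each kind of literal and each operator.

The simplification offered here comes from running the recursion on the elements of an arbitrary Boolean model, finite or infinite, and asking only that it be faithful. No preliminary flattening, saturation, or choice of representatives is needed, there are no intermediate models, and Lemma~\ref{lem:rename} handles all Boolean constraints at once.

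\end{document}
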